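# THE BEST HIGHER ORDER BAHADUR–KIEFER REPRESENTATIONS OF THE SPATIAL MEDIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the spatial median of $n$ i.i.d. observations in $\mathbb R^d$, $d\ge2$, can be approximated by a sum of arbitrary functions of at most $k$ observations each. The density is assumed to be positive and continuous at the population median. If some positive moment is finite, $k>d/2$ and $k=o(n)$, the smallest mean square error is asymptotic to $\kappa_d n^{-1-d/2}\Gamma(k-d/2)/\Gamma(k)$, with an explicit constant $\kappa_d$. In the plane this is $\kappa_2/(n^2(k-1))$. Also in the plane, a quadratic term reduces the almost sure Bahadur–Kiefer remainder to order $n^{-1}\log\log n$, and no expansion of fixed order achieves a smaller order. For $d\ge3$, every polynomial almost sure rate is achieved by an expansion of fixed order.

*Key words and phrases:* Bahadur–Kiefer representations, spatial medians, Hoeffding decomposition, von Mises expansions, lower bounds.

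## 1. Higher order Bahadur–Kiefer representations of the spatial median

In this paper, we ask how far the Bahadur–Kiefer representation of the spatial median can be improved by adding further terms. Let $X,X_1,X_2,\dots$ be i.i.d. with values in $\mathbb R^d$, $d\ge2$. Let $\hat\theta_n$ be a measurable minimizer of $\sum_{i=1}^n|X_i-\theta|$, and let $\theta_0$ be the population spatial median. Put $h(x)=x/|x|$, $h(0)=0$, and
$$A=E[Dh(X-\theta_0)],\qquad \phi(x)=A^{-1}h(x-\theta_0),\qquad \Sigma=E[\phi(X)\phi(X)'].$$
The Bahadur–Kiefer remainder is
$$\hat\theta_n-\theta_0-L_n,\qquad\text{where}\quad L_n=n^{-1}\sum_{i=1}^n\phi(X_i).\tag{1.1}$$

For quantiles on the line, the corresponding remainder was studied by Bahadur (1966) and Kiefer (1967), and its mean square by Duttweiler (1973). For spatial medians and quantiles, see Chaudhuri (1992), Niemiro (1992) and Koltchinskii (1994). When $E|X-\theta_0|^{-2}<\infty$, Arcones and Mason (1997) found that (1.1) has order $n^{-1}$ in distribution and $n^{-1}\log\log n$ almost surely. That moment is infinite for a planar density which is positive and continuous at $\theta_0$. Arcones (1998) treated this case, assuming also a second order expansion of $E[h(X-\theta)]$ at $\theta_0$. He obtained the exact orders
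$$n^{-1}(\log n)^{1/2}\ \text{ in distribution},\qquad n^{-1}(\log n)^{1/2}\log\log n\ \text{ almost surely}.\tag{1.2}$$
He also pointed to the mean square error as a further criterion.

These results concern the linear term. For a smooth functional, the expansion of von Mises (1947) can be continued, and each new term gains a factor $n^{-1/2}$. To cover all such continuations, let $\mathcal P_{n,k}$ be the class of statistics
$$U=\sum_{I\subset\{1,\dots,n\},\ |I|\le k}u_I(X_i:i\in I),$$
where the $u_I$ are arbitrary measurable $\mathbb R^d$-valued functions. They may depend on $n$ and on the law of $X$. This class contains all $U$-statistics and $V$-statistics of order $k$, and all polynomials of degree $k$ in sample means. Define
$$e_{n,k}^2=\inf_{U\in\mathcal P_{n,k}}E|\hat\theta_n-U|^2 .$$
Our first result finds this error, for fixed as well as growing $k$.

**THEOREM 1.1.** *Let $d\ge2$. Suppose that:*

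(i) *$\theta_0$ minimizes $E[|X-\theta|-|X|]$.*

(ii) *In a neighborhood of $\theta_0$, $X$ has a density $f$, which is continuous at $\theta_0$ and satisfies $f(\theta_0)>0$.*

(iii) *$E|X|^\alpha<\infty$ for some $\alpha>0$.*

*Then, for any integers $k=k_n>d/2$ with $k_n/n\to0$,*
$$e_{n,k}^2\sim\kappa_d\,\frac{\Gamma(k-d/2)}{\Gamma(k)}\,n^{-1-d/2},\tag{1.3}$$
*where, with $dv$ denoting surface measure,*
$$\kappa_d=\frac{2^d\,\Gamma((d+1)/2)^2}{\pi d}\,f(\theta_0)\int_{|v|=1}|A^{-1}v|^2(v'\Sigma v)^{d/2}\,dv .$$
*In particular, if $d=2$ and $2\le k=o(n)$, then*
$$e_{n,k}^2\sim\frac{\kappa_2}{n^2(k-1)}.\tag{1.4}$$

Thus the law of $X$ enters only through one constant. For the standard normal law in the plane, $\kappa_2=16/\pi^2$.

The next theorem shows that, in the plane, the obstruction is also present in probability and almost surely. Its last part shows that the pole of (1.4) at $k=1$ corresponds to the logarithm in (1.2).

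**THEOREM 1.2.** *Let $d=2$, suppose* (i) *and* (ii)*, and fix $k\ge1$. There are constants $0<c<C<\infty$, depending on $k$ and on the law of $X$, such that:*

(a) *For all large $n$ and all $1\le x\le c\log n$,*
$$\inf_{U\in\mathcal P_{n,k}}\Pr\{n|\hat\theta_n-U|>x\}\ge e^{-Cx},\qquad
\inf_{U\in\mathcal P_{n,2}}\Pr\{n|\hat\theta_n-U|>x\}\le Ce^{-cx}.$$

(b) *Every sequence $U_n\in\mathcal P_{n,k}$ satisfies*
$$\limsup_{n\to\infty}\frac{n|\hat\theta_n-U_n|}{\log\log n}\ge c\quad a.s.$$
*For some sequence $U_n\in\mathcal P_{n,2}$, this upper limit is at most $C$ a.s.*

(c) *If in addition* (iii) *holds and $E[h(\theta-X)]=A(\theta-\theta_0)+O(|\theta-\theta_0|^2)$ as $\theta\to\theta_0$, then*
$$e_{n,1}^2\sim E|\hat\theta_n-\theta_0-L_n|^2\sim\kappa_2\,n^{-2}\log n .$$

So expansions of fixed order can remove the factor $(\log n)^{1/2}$ from (1.2), and can remove nothing more. The constant in (c) agrees with Lemma 2.4 of Arcones (1998). With $\lambda=n^{1/2}$, that lemma leads to the norming $(\log n)^{1/2}$, whereas his Theorem 1.1 is printed with $(2\log n)^{1/2}$.

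The following elementary fact shows that the almost sure obstruction disappears in higher dimensions.

**PROPOSITION 1.3.** *Let $d\ge3$ and suppose* (i) *and* (ii)*. For each $\gamma>0$, there are a fixed $k$ and statistics $U_n\in\mathcal P_{n,k}$ such that $\hat\theta_n-U_n=O(n^{-\gamma})$ a.s.*

We do not determine the best constants in Theorem 1.2(a) and (b). Nor do we find $e_{n,k}$ when $k$ is proportional to $n$, or when $d\ge3$ and $k\le d/2$.

The number $e_{n,k}^2$ is the tail of the decomposition of Hoeffding (1948). Upper bounds for such tails by iterated differences are standard; see Efron and Stein (1981), Bentkus, Götze and van Zwet (1997) and Houdré (1997). We know of no earlier lower bound for the spatial median with $k\ge2$. The closest analogue of (1.3) that we know is the computation of the Fourier spectrum of the majority function (O'Donnell (2014), Chapter 5). From that subject we borrow the use of random resampling to read off a spectrum. The alternating sums in Section 3 are those of low degree testing (Alon et al. (2005)).

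## 2. Proof of Theorem 1.1

We smooth the norm at a scale $r$ slightly larger than $(nk)^{-1/2}$. The smoothed median has few Hoeffding components of order above $k$. Its difference from $\hat\theta_n$ comes from the observations within distance $r$ of it, and we compute the spectrum of that difference by Fourier analysis.

From now on $\theta_0=0$, and all statements are for $n$ large. The constants $c,C$ may change from line to line. By (i) and (ii), $E[h(X)]=0$, and $A$ and $\Sigma$ are positive definite. We shall use
$$|h(x+u)-h(x)|\le2\min(1,|u|/|x|),\qquad \Big|\sum_{i=1}^n h(\hat\theta_n-X_i)\Big|\le\#\{i\le n:X_i=\hat\theta_n\}.\tag{2.1}$$
These are in Lemma 2.1 and the proof of Lemma 2.3 of Arcones (1998).

Fix a radial convex $C^\infty$ function $\rho$ with $\rho(x)=|x|$ for $|x|\ge1$. Put $\rho_r(x)=r\rho(x/r)$, $h_r=\nabla\rho_r$ and $h_0=h$. Then $|h_r|\le1$ and
$$\|D^jh_r(x)\|\le C_j(r+|x|)^{-j}.\tag{2.2}$$
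The function $g=h-h_1$ is odd and bounded, and vanishes outside the unit ball. Also $h(x)-h_r(x)=g(x/r)$. We write $\psi=A^{-1}g$.

If $K\ge1$, $\tau>0$, $0\le r\le K\tau$, $|\theta|\le K\tau$ and $q\in\{1,2\}$, then
$$\Big|h_r(\theta-x)-h(-x)-\sum_{j=1}^q\frac1{j!}D^jh_\tau(-x)[\theta,\dots,\theta]\Big|\le C_K\Big(\frac{\tau}{\tau+|x|}\Big)^{q+1}.\tag{2.3}$$
Indeed, every term is bounded when $|x|\le4K\tau$, and otherwise this is Taylor's formula for $h$.

Let $\Theta_n=\{|\theta|\le n^{-1/4}\}$. For $n^{-1}\le r\le1$, condition (ii) gives
$$\sup_{\theta\in\Theta_n}E(r+|\theta-X|)^{-j}\le C_j\begin{cases}1,&j<d,\\ \log n,&j=d,\\ r^{d-j},&j>d.\end{cases}\tag{2.4}$$

Take any $r=r_n$ with $nr\to\infty$ and $r=O(n^{-1/2})$. Let $\tilde\theta$ be the minimizer of least norm of $\sum_i\rho_r(\theta-X_i)$, and put
$$S(\theta)=\sum_{i=1}^nh_r(\theta-X_i),\qquad N(\theta)=\#\{i\le n:|X_i-\theta|\le r\}.$$
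Condition (iii) is not used before Lemma 2.3.

**LEMMA 2.1.** *There is a sequence $\eta=\eta_n\to0$, with $\eta\ge(nr)^{-1}$, such that the event*
$$G_n=\Big\{|S(0)|\le n^{2/3},\ \ \sup_{\Theta_n}\|n^{-1}DS-A\|\le\eta,\ \ \sup_{\Theta_n}N\le\eta nr\Big\}$$
*satisfies $\Pr(G_n^c)=O(n^{-p})$ for every $p$.*

PROOF. Since $E[S(0)]=O(nr^d)=O(1)$, Hoeffding's inequality deals with the first condition.

Let $b=\max((nr)^{-1},n^{-1/2})$ and fix $\theta\in\Theta_n$. Consider an entry of $n^{-1}DS(\theta)$, or the sum $(nr)^{-1}\sum_iI_{|X_i-\theta|\le2r}$. Its summands are bounded by $Cb$, and its variance is at most $Cn^{-1}\log n$. By Bennett's inequality, it deviates from its mean by more than $b^{1/2}$ with probability at most
$$2\big(Cb^{-3/2}n^{-1}\log n\big)^{cb^{-1/2}}\le2\big(Cn^{-1/4}\log n\big)^{cb^{-1/2}}.$$
As $b\to0$, this is $O(n^{-p})$ for every $p$.

Apply this bound on an $n^{-3}$-net of $\Theta_n$ of polynomial size. It extends to $\Theta_n$, because $n^{-1}DS$ has Lipschitz constant at most $Cn^2$, and $N(\theta)$ is at most the count within distance $2r$ of the nearest net point.

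It remains to consider the means. The normalized count has mean $O(r^{d-1})$. For any $\theta_n\in\Theta_n$, the matrices $Dh_r(\theta_n-X)$ converge a.s. to $Dh(X)$, and are bounded in $L_{3/2}$ by (2.4). Hence $E[Dh_r(\theta-X)]\to A$ uniformly on $\Theta_n$. □

Define
$$V=-\sum_{i=1}^n\psi\Big(\frac{\tilde\theta-X_i}r\Big),\qquad \omega(y)=\frac{\eta}{\eta+|y|}\,e^{-|y|}.$$
By (2.1), for $|u|\le K\eta\le1$,
$$|g(y+u)-g(y)|+\eta|g(y)|+I_{y+u=0}\le C_K\,\omega(y).\tag{2.5}$$
Since $\int\omega\to0$, we also have
$$\sup_{\theta\in\Theta_n}E[\omega((\theta-X)/r)]\le Cr^d\int\omega+e^{-c/r}=o(r^d).\tag{2.6}$$

**LEMMA 2.2.** *On $G_n$ the following hold.*

(a) *$|\tilde\theta|\le C|S(0)|/n$. Suppose that, in the smoothed criterion, at most $q$ observations are given weights in $[0,1]$, and at most $q$ arbitrary points are added with weights in $[0,1]$, where $q$ is fixed. The new criterion has Hessian at least $cn$ times the identity on $\Theta_n$. It has a unique minimizer, which is within $C_q/n$ of $\tilde\theta$.*

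(b) *If $N(\tilde\theta)=0$, then $\hat\theta_n=\tilde\theta$. In all cases,*
$$|n(\hat\theta_n-\tilde\theta)-V|\le C\sum_{i=1}^n\omega((\tilde\theta-X_i)/r).$$

PROOF. The first bound in (a) follows from convexity and the bound on $DS$ in $G_n$. The modifications change the gradient by at most $2q$ and the Hessian by at most $Cq/r=o(n)$. This proves the rest of (a).

If $N(\tilde\theta)=0$, the original and smoothed criteria coincide near $\tilde\theta$, where the latter has a strict minimum. So $\hat\theta_n=\tilde\theta$.

In general, a subgradient of the original criterion at $\theta\in\Theta_n$ differs from $S(\theta)$ by at most $2N(\theta)\le2\eta nr$. Since $(\theta-\tilde\theta)'S(\theta)\ge cn|\theta-\tilde\theta|^2$, all these subgradients point outwards on a sphere of radius $C\eta r$ about $\tilde\theta$. Thus $u=(\hat\theta_n-\tilde\theta)/r$ satisfies $|u|\le C\eta$.

We have $S(\hat\theta_n)=n\bar A(\hat\theta_n-\tilde\theta)$ for a matrix with $\|\bar A-A\|\le\eta$. With $y_i=(\tilde\theta-X_i)/r$, (2.1) becomes
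$$\Big|n\bar A(\hat\theta_n-\tilde\theta)+\sum_ig(y_i+u)\Big|\le\sum_iI_{y_i+u=0}.$$
Now use (2.5) and $\|\bar A^{-1}-A^{-1}\|\le C\eta$. □

Part (a) allows us to treat $\tilde\theta$ as independent of a few observations. Let each of $\chi_1,\dots,\chi_q$ be one of the functions $(r+|x|)^{-j}$, $e^{-|x|/r}$ or $\omega(x/r)$. Then
$$E\Big[I_{G_n}\prod_{l=1}^q\chi_l(\tilde\theta-X_l)\Big]\le C\prod_{l=1}^q\sup_{\theta\in\Theta_n}E[\chi_l(\theta-X)].\tag{2.7}$$
To see this, replace $\tilde\theta$ by the smoothed median of $X_{q+1},\dots,X_n$. On $G_n$, this point lies in $\Theta_n$ and is within $C_q/n\le C_q\eta r$ of $\tilde\theta$. Such a shift changes each $\chi_l$ by a bounded factor. Conditioning on $X_{q+1},\dots,X_n$ gives (2.7).

Put $\mu=nr^d$. This sequence is bounded, because $d\ge2$.

**LEMMA 2.3.** *Under* (i)–(iii)*, each fixed moment of $\hat\theta_n$ and of $\tilde\theta$ is bounded for large $n$, and*
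$$E|n(\hat\theta_n-\tilde\theta)-V|^2=o(\mu).$$

PROOF. Let $R$ be the $\lceil3n/4\rceil$-th smallest of the $|X_i|$. Then $\sum_i(|\theta-X_i|-|X_i|)\ge n(|\theta|/2-2R)$. Since $|\rho_r(x)-|x||\le Cr$, both medians have norm at most $4R+C$. By (iii),
$$\Pr\{R>t\}\le2^n(Ct^{-\alpha})^{n/4},$$
which gives the moment bounds.

By the Cauchy–Schwarz inequality, $G_n^c$ contributes $O(n^{-p})$, for every $p$, to the expectation in the lemma. By Lemma 2.2(b), (2.6), (2.7) and $\omega\le1$, the event $G_n$ contributes $n\,o(r^d)+n^2o(r^{2d})=o(\mu)$. □

We now recall some facts about the Hoeffding decomposition $T=\sum_IT_I$ of a square integrable statistic. Write
$$w_j(T)=\sum_{|I|=j}E|T_I|^2,\qquad \|T\|_{>k}^2=\sum_{j>k}w_j(T).$$
Let $\Delta_iT$ be $T$ minus its value when $X_i$ is replaced by an independent copy $X_i'$. Then
$$E\Big[\Big(\prod_{i\in J}\Delta_i\Big)T\,\Big|\,X_1,\dots,X_n\Big]=\sum_{I\supset J}T_I .$$
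Any $k+1$ distinct differences annihilate $\mathcal P_{n,k}$. So a square integrable member of this class has no component of order above $k$, and $e_{n,k}=\|\hat\theta_n\|_{>k}$. For symmetric $T$ and $m\le k+1$, the same identity gives
$$\binom{k+1}m\|T\|_{>k}^2\le\sum_j\binom jmw_j(T)\le\binom nmE|\Delta_1\cdots\Delta_mT|^2.\tag{2.8}$$
Finally, let $X_i^*$ equal $X_i'$ with probability $\varepsilon$ and $X_i$ otherwise, independently over $i$. A star denotes a quantity computed from this sample. Then
$$E[T\cdot T^*]=\sum_j(1-\varepsilon)^jw_j(T).\tag{2.9}$$

For the rest of this section, fix $M\ge1$ and set
$$r=M(nk)^{-1/2},\qquad \beta_n=n^{-1}(nk)^{-d/2}.$$
Then $\mu/n^2=M^d\beta_n$, and $nr\to\infty$ because $k=o(n)$.

**LEMMA 2.4.** *$\limsup_n\beta_n^{-1}\|\tilde\theta\|_{>k}^2\le C/M$, where $C$ does not depend on $M$.*

PROOF. The constants below do not depend on $M$, although the threshold for $n$ does. Let $m=\lfloor d/2\rfloor+2$. Then $3\le m\le k+1$ and $2m-2\ge d+1$.

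Work on $G_n$. For $t\in[0,1]^m$ and each $a\le m$, give weight $1-t_a$ to $X_a$ and weight $t_a$ to $X_a'$. Denote the resulting smoothed median by $y(t)/n$. It solves
$$\Psi(y,t):=S(y/n)+\sum_{a=1}^mt_a\Psi_a(y)=0,\qquad \Psi_a(y)=h_r(y/n-X_a')-h_r(y/n-X_a).$$
By Lemma 2.2(a), $|y(t)-n\tilde\theta|\le C$, and $D_y\Psi$ has a bounded inverse at $y(t)$. In particular, $y(t)$ is smooth. Put
$$z_i=\frac1{n(r+|\tilde\theta-X_i|)},\qquad z_a'=\frac1{n(r+|\tilde\theta-X_a'|)},\qquad Z_j=\sum_{i=1}^nz_i^j,$$
$$\Lambda=\max\{Z_2,\ Z_m^{1/(m-1)},\ z_1,z_1',\dots,z_m,z_m'\}.$$
All the $z_i$ and $z_a'$ are at most one. Hölder's inequality gives $Z_j\le\Lambda^{j-1}$ for $2\le j\le m$. By (2.2), at $y=y(t)$,
$$\|D_y^j\Psi\|\le C\Lambda^{j-1}\quad(2\le j\le m),\qquad \|D^j\Psi_a\|\le C\Lambda^j\quad(0\le j\le m).$$

For nonempty $J\subset\{1,\dots,m\}$, let $\partial_J$ denote differentiation once in each $t_a$, $a\in J$. Differentiating $\Psi(y(t),t)=0$ gives
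$$-(D_y\Psi)\,\partial_Jy=\sum_{\pi\vdash J,\ |\pi|\ge2}D_y^{|\pi|}\Psi\,[\partial_Iy:I\in\pi]+\sum_{a\in J}\ \sum_{\pi\vdash J\setminus\{a\}}D^{|\pi|}\Psi_a\,[\partial_Iy:I\in\pi],$$
where $\pi$ runs over set partitions. By induction, $|\partial_Jy|\le C\Lambda^{|J|-1}$. Integrating over $[0,1]^m$, we get
$$n|\Delta_1\cdots\Delta_m\tilde\theta|\le C\Lambda^{m-1}\quad\text{on }G_n.\tag{2.10}$$

Let $p=2m-2$ and $a_j=\sup_{\theta\in\Theta_n}E[(n(r+|\theta-X|))^{-j}]$. For $1\le b\le p$, Hölder's inequality gives
$$na_{2b}\le(na_2)^{\frac{p-b}{p-1}}(na_{2p})^{\frac{b-1}{p-1}}\le\max\{na_2,(na_{2p})^{1/p}\}^b.$$
Expand $Z_2^p$ and $Z_m^2$, group equal indices, and apply (2.7). Since $a_{2p}\le a_{2m}$,
$$E[I_{G_n}\Lambda^p]\le C\{(na_2)^p+(na_m)^2+a_p+na_{2m}\}.$$

By (2.4), $a_p\le Cr^d(nr)^{-p}$ and $a_{2m}\le Cr^d(nr)^{-2m}$. The first two terms are also at most $Cr^d(nr)^{-p}$, for the following reasons. This quantity is at least $n^{-p}/r$, while $(na_2)^p\le Cn^{-p}(\log n)^p$. If $d\ge3$, then $m\le d$, so $(na_m)^2\le Cn^{-p}(\log n)^2$. If $d=2$, then $m=3$ and $(na_3)^2\le Cr^2(nr)^{-4}$.

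The event $G_n^c$ is negligible by Lemmas 2.1 and 2.3. Since $(nr)^2=M^2n/k$, (2.8) and (2.10) yield
$$\|\tilde\theta\|_{>k}^2\le C\Big(\frac nk\Big)^m\frac{r^d}{n^2}(nr)^{-2m}\{(nr)^2+n\}\le CM^{d+2-2m}\beta_n\le\frac CM\beta_n .\qquad\square$$

By passing to subsequences, it suffices to prove the theorem in two cases.

Case a. $k$ is constant. Let $Y$ be the mean of $k$ independent standard exponential variables.

Case b. $k\to\infty$. Let $Y=1$.

We write $\widehat\psi(\xi)=\int e^{-i\xi'x}\psi(x)\,dx$.

**LEMMA 2.5.** *In both cases,*
$$\mu^{-1}\|V\|_{>k}^2\to\frac{f(0)}{(2\pi)^d}\int|\widehat\psi(\xi)|^2\Pr\{Y\le M^{-2}\xi'\Sigma\xi\}\,d\xi .$$

PROOF. Resample with $\varepsilon=s/k$, where $s\ge0$ is fixed, and $s\le k$ in Case a. We first show that
$$(\tilde\theta^*-\tilde\theta)/r\ \overset d\to\ \zeta\sim N(0,2sM^{-2}\Sigma).\tag{2.11}$$
This is trivial if $s=0$. If $s>0$, then $n\varepsilon\to\infty$ and $nr=M(n\varepsilon/s)^{1/2}$. On $G_n\cap G_n^*$,
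$$n\bar A(\tilde\theta^*-\tilde\theta)=S(\tilde\theta^*)-S^*(\tilde\theta^*),\qquad\|\bar A-A\|\le\eta .$$
Only resampled indices contribute on the right. By Lemma 2.2(a), $\tilde\theta^*=O_P(n^{-1/2})$. Apply (2.3) with $q=1$ and $\tau=n^{-1/2}$. The coefficient of the linear term is a centered sum with variance $O(n\varepsilon\log n)$. The bounds on the remainders have total mean $O(\varepsilon\log n)$. Hence the right side equals
$$\sum_i\{h(-X_i)-h(-X_i^*)\}+O_P\big((\varepsilon\log n)^{1/2}+\varepsilon\log n\big).$$
The error is $o_P((n\varepsilon)^{1/2})$. The sum has bounded independent summands and covariance $2n\varepsilon A\Sigma A$. So (2.11) follows from the central limit theorem.

Next we compute $E[V\cdot V^*]$. By symmetry, it consists of $n$ copies of the term involving $(X_1,X_1^*)$ and $n(n-1)$ copies of the term involving $(X_1,X_2^*)$. In these two terms, replace $\tilde\theta,\tilde\theta^*$ by the smoothed medians $\vartheta,\vartheta^*$ based on the indices $3,\dots,n$, each set to zero if it lies outside $\Theta_n$. On $G_n\cap G_n^*$, this moves each median by at most $C\eta r$. If $y,y^*$ are the new arguments of $\psi$, then by (2.5) the product changes by at most
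$$C\{\omega(y)I_{|y^*|\le2}+I_{|y|\le2}\,\omega(y^*)\}.$$
Condition on $\vartheta,\vartheta^*$ and use (2.6). The expected change is $o(r^d)$ in the first term and $o(r^{2d})$ in the second. The total change is therefore $o(\mu)$.

Since $\psi$ is odd and $f$ is continuous at zero,
$$E[\psi((\theta-X)/r)]=r^d\int\psi(y)f(\theta-ry)\,dy=o(r^d)$$
uniformly on $\Theta_n$. So the terms with distinct indices contribute $o(\mu^2)=o(\mu)$. The terms with equal indices also contribute $o(\mu)$ when that index is resampled. What remains is
$$(1-\varepsilon)\,\mu\,E\int\psi(y)\cdot\psi\Big(y+\frac{\vartheta^*-\vartheta}r\Big)f(\vartheta-ry)\,dy .$$
The function $u\mapsto\int\psi(y)\cdot\psi(y+u)\,dy$ is bounded and continuous, and (2.11) also holds for $\vartheta^*-\vartheta$. Define
$$\nu(d\xi)=f(0)(2\pi)^{-d}|\widehat\psi(\xi)|^2d\xi,\qquad \lambda(\xi)=M^{-2}\xi'\Sigma\xi .$$
The measure $\nu$ is finite. Plancherel's theorem and (2.9) give
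$$\mu^{-1}\sum_j(1-s/k)^jw_j(V)=(1-s/k)\int e^{-s\lambda(\xi)}\nu(d\xi)+o(1).\tag{2.12}$$

In Case a, the main term on the right is the generating function, at $1-s/k$, of the $\nu$-mixture of the laws of $1+\mathrm{Poisson}(k\lambda(\xi))$. The convergence holds on all of $[0,1]$. So the coefficients and the total masses converge, and hence so do the tails. It remains to note that $\Pr\{\mathrm{Poisson}(k\lambda)\ge k\}=\Pr\{Y\le\lambda\}$.

In Case b, $-k\log(1-s/k)\to s$. By (2.12) and monotonicity in $s$, the Laplace transforms of the measures $\mu^{-1}\sum_jw_j(V)\delta_{j/k}$ converge on $[0,\infty)$ to that of $\nu\circ\lambda^{-1}$. This limit has no atom at one. So the masses of $(1,\infty)$ converge. □

PROOF OF THEOREM 1.1. Write
$$\hat\theta_n=\tilde\theta+V/n+(\hat\theta_n-\tilde\theta-V/n).$$
Apply Lemmas 2.3–2.5 and the triangle inequality for the seminorm $\|\cdot\|_{>k}$. The upper and lower limits of $\beta_n^{-1/2}e_{n,k}$ are then within $CM^{-1/2}$ of $I_M^{1/2}$, where
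$$I_M=\frac{f(0)}{(2\pi)^d}\int|M^d\widehat\psi(M\xi)|^2\Pr\{Y\le\xi'\Sigma\xi\}\,d\xi .$$

Away from the origin, the distributional Fourier transform of $|x|$ is $-b_d|\xi|^{-d-1}$, where $b_d=2^d\pi^{(d-1)/2}\Gamma((d+1)/2)$ (Gel'fand and Shilov (1964), Chapter II). The derivatives of $h_1$ of order $d+1$ are integrable, by (2.2). Hence
$$\widehat g(\xi)=-ib_d\,\xi\,|\xi|^{-d-1}+O(|\xi|^{-d-1}).$$
Since $\widehat g$ is bounded, we also have $|\widehat g(\xi)|\le C|\xi|^{-d}$ for all $\xi\ne0$. For a unit vector $v$,
$$\int_0^\infty t^{-d-1}\Pr\{Y\le t^2v'\Sigma v\}\,dt=d^{-1}(v'\Sigma v)^{d/2}E[Y^{-d/2}],$$
which is finite because $k>d/2$. By dominated convergence in polar coordinates,
$$\lim_{M\to\infty}I_M=\frac{f(0)b_d^2}{(2\pi)^dd}\,E[Y^{-d/2}]\int_{|v|=1}|A^{-1}v|^2(v'\Sigma v)^{d/2}dv=\kappa_dE[Y^{-d/2}].$$
In Case a, $E[Y^{-d/2}]=k^{d/2}\Gamma(k-d/2)/\Gamma(k)$. In Case b, this last expression tends to $1=E[Y^{-d/2}]$. This proves (1.3). □

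## 3. Proof of Theorem 1.2

In this section $d=2$, and constants may depend on $k$. We begin with the lower bounds. The idea is to move $\ell$ observations into a small disc near the origin. They pull the median in a direction that depends on which side of the disc it lies. A difference of order $k+1$ detects this change of direction.

Use the notation of Section 2 with $r=n^{-3/4}$, and let
$$R_n=G_n\cap\{N(0)=N(\tilde\theta)=0\}.$$
By Lemma 2.1, and (2.7) with $\chi_1(x)=e^{-|x|/r}$,
$$\Pr(R_n^c)\le Cnr^2=Cn^{-1/2}.\tag{3.1}$$
On $R_n$, we have $\hat\theta_n=\tilde\theta$ and $S(0)=-nAL_n$. Therefore
$$S(\hat\theta_n)=0,\qquad|\hat\theta_n-L_n|\le C\eta|L_n|\quad\text{on }R_n.\tag{3.2}$$

**LEMMA 3.1.** *There are positive constants $\delta,c_1,c_2,C_1$ such that the following holds for large $n$. Let $1\le\ell\le c_2\log n$ and $0\le n'\le n/2$ be integers, and let $U\in\mathcal P_{n,k}$. On the event $\{|\sum_{i\le n'}\phi(X_i)|\le\delta n^{1/2}\}$,*
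$$\Pr\big(\{n|\hat\theta_n-U|>c_1\ell\}\cup R_n^c\ \big|\ X_1,\dots,X_{n'}\big)\ge e^{-C_1\ell}.$$

PROOF. Let $\delta=2^{-k}/(5(k+4))$ and $\tau=(\ell/n)^{1/2}$. Fix a unit vector $v$, and let $D$ be the disc with center $\tau v/2$ and radius $\delta\tau$. Fix the first $n'$ observations, satisfying the stated bound. Divide the other indices into blocks $J_0,\dots,J_k$ whose sizes differ by at most one.

Each block receives two versions, $X^0$ and $X^1$. On $J_1,\dots,J_k$, they are independent samples from the law of $X$. On $J_0$, $X^0$ is another such sample. To obtain $X^1$ on $J_0$, choose a uniformly random $\ell$-subset $I\subset J_0$, and replace the $X_i^0$, $i\in I$, by independent draws from the law of $X$ given $X\in D$. For $\sigma\in\{0,1\}^{k+1}$, let $X^\sigma$ be the full sample which uses version $\sigma_a$ on $J_a$.

Let $\Omega$ be the event on which
$$\Big|\sum_{i\in J_a}\phi(X_i^b)-bn\tau v\Big|\le\delta n\tau\qquad(1\le a\le k,\ b=0,1),$$
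$$\Big|\sum_{i\in J_0}\phi(X_i^0)\Big|\le\delta n\tau,\qquad \min_{i\in I}|X_i^0|\ge\tau^{1/2}.$$
To bound its probability, cut each block into $\ell$ nearly equal pieces. The condition on a block sum holds if every piece has its sum within $\delta(n/\ell)^{1/2}$ of $b(n/\ell)^{1/2}v$. The pieces have sizes comparable to $n/\ell$, which tends to infinity, and $\Sigma$ is nonsingular. By the central limit theorem, each piece satisfies this requirement with probability at least some $p_0>0$. The condition on the minimum fails with probability at most $C\ell\tau$. Thus, if $c_2$ is small,
$$\Pr(\Omega)\ge p_0^{(2k+1)\ell}-C\ell\tau\ge e^{-C\ell}.\tag{3.3}$$

Suppose that $\Omega$ occurs and that every $X^\sigma$ satisfies $R_n$. Write $j(\sigma)=\sigma_1+\dots+\sigma_k$. Changing the observations in $I$ changes $L_n$ by $O(\ell/n)=o(\tau)$. Hence (3.2) gives
$$|\hat\theta_n(X^\sigma)-j(\sigma)\tau v|\le(k+3)\delta\tau.\tag{3.4}$$
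Fix $\sigma_1,\dots,\sigma_k$, and let $\theta^0,\theta^1$ be the medians for $\sigma_0=0,1$. Subtracting their score equations, we get
$$n\bar A(\theta^1-\theta^0)=\sum_{i\in I}\{h_r(\theta^1-X_i^0)-h_r(\theta^1-X_i^1)\},\qquad\|\bar A-A\|\le\eta .$$
All the arguments of $h_r$ here have norm greater than $r$. By (2.1) and (3.4), the first term in braces is $h(-X_i^0)+O(\tau^{1/2})$. The second is within $4(k+4)\delta$ of $\operatorname{sgn}(j(\sigma)-1/2)\,v$. It follows that
$$\Big|nA(\theta^1-\theta^0)-\sum_{i\in I}h(-X_i^0)+\ell\operatorname{sgn}(j(\sigma)-\tfrac12)\,v\Big|\le5(k+4)\delta\ell=2^{-k}\ell .$$
Multiply the vector inside the norm by $(-1)^{j(\sigma)}$ and sum over $\sigma_1,\dots,\sigma_k$. The sum over $I$ cancels, while $\sum(-1)^{j(\sigma)}\operatorname{sgn}(j(\sigma)-1/2)=-2$. Therefore
$$\Big|nA\sum_\sigma(-1)^{\sigma_0+\dots+\sigma_k}\hat\theta_n(X^\sigma)\Big|\ge\ell .$$
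The same alternating sum for $U$ is zero, since each kernel of $U$ misses at least one of the $k+1$ blocks.

Let $c_1=2^{-k-2}/\|A\|$, and let $\mathcal E$ be the event whose conditional probability appears in the lemma. We have shown that, on $\Omega$, at least one $X^\sigma$ belongs to $\mathcal E$.

Let $P'$ be the conditional law of the original sample. If $\sigma_0=0$, then $X^\sigma$ has law $P'$. If $\sigma_0=1$, it has density
$$\mathcal L(x)=\binom{|J_0|}{\ell}^{-1}\sum_{I\subset J_0,\ |I|=\ell}\ \prod_{i\in I}\frac{I_D(x_i)}{p_D}$$
with respect to $P'$, where $p_D=\Pr\{X\in D\}\ge c\ell/n$. For two independent uniform $\ell$-subsets $I,I'$ of $J_0$,
$$\int\mathcal L^2dP'=E\big[p_D^{-|I\cap I'|}\big]\le\sum_{j=0}^\ell\binom\ell j\Big(\frac\ell{|J_0|\,p_D}\Big)^j\le e^{C\ell}.$$
By the Cauchy–Schwarz inequality, $\Pr(\Omega)\le2^{k+1}(e^{C\ell}P'(\mathcal E))^{1/2}$. Together with (3.3), this proves the lemma. □

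We now construct the quadratic approximation. For $n^{-1/2}\le\tau\le n^{-1/2}\log n$, put
$$\hat A=n^{-1}\sum_iDh_\tau(-X_i),\qquad B=E[D^2h_\tau(-X)],\qquad Q(\theta)=(\hat A-A)\theta+\tfrac12B[\theta,\theta],$$
$$U_{n,\tau}=L_n-A^{-1}Q(L_n)\in\mathcal P_{n,2}.$$
By (ii), (2.2) and (2.4), $\|E\hat A-A\|\le C\tau$ and $\|B\|\le C\log n$.

**LEMMA 3.2.** *There is a constant $C_0$ such that, for large $n$, $1\le x\le(\log n)^2$ and $\tau=(x/n)^{1/2}$,*
$$\Pr\{n|\hat\theta_n-U_{n,\tau}|>C_0x\}\le Ce^{-2x}.\tag{3.5}$$
*If $\tau_n^2=2^{-j}\log j$ for $2^j\le n<2^{j+1}$, $j\ge3$, then a.s. $|\hat\theta_n-U_{n,\tau_n}|\le C_0\tau_n^2$ for all large $n$.*

PROOF. Consider the conditions
$$\begin{gathered}|L_n|\le K\tau,\qquad\|\hat A-A\|\le n^{-1/3},\\ \Big\|\sum_i\tau^2(D^2h_\tau(-X_i)-B)\Big\|\le Kn\tau^2,\qquad\sum_i\Big(\frac\tau{\tau+|X_i|}\Big)^3\le Kn\tau^2.\end{gathered}\tag{3.6}$$
The first fails with probability at most $Ce^{-cK^2x}$, by Hoeffding's inequality. The second fails with probability at most $C\exp(-cn^{1/6})$, by Bernstein's inequality. The last two sums have bounded summands, and their means and variances are $O(n\tau^2)=O(x)$, by (2.4). By Bernstein's inequality again, (3.6) fails with probability at most $Ce^{-2x}$ if $K$ is a large constant.

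The maximal forms of these inequalities apply on each dyadic block, where $\tau_n$ is constant. They show that (3.6) fails somewhere in the $j$-th block with probability $O(j^{-2})$. By the Borel–Cantelli lemma, both assertions will follow if (3.6) implies $|\hat\theta_n-U_{n,\tau}|\le C_0\tau^2$ a.s.

Let $F_n(\theta)=n^{-1}\sum_ih(\theta-X_i)$. Under (3.6), formula (2.3) with $r=0$ and $q=2$ gives
$$F_n(\theta)=A(\theta-L_n)+Q(\theta)+O(\tau^2)\quad\text{uniformly for }|\theta|\le(K+1)\tau .$$
On this disc, $Q$ has Lipschitz constant at most $2n^{-1/3}$, and $Q(0)=0$. So the subgradient $F_n$ points outwards on the circle $|\theta-L_n|=\tau$, and $|\hat\theta_n-L_n|\le\tau$.

Almost surely, no two observations coincide near zero. Hence (2.1) gives $|F_n(\hat\theta_n)|\le n^{-1}\le\tau^2$, and
$$\hat\theta_n=L_n-A^{-1}Q(\hat\theta_n)+O(\tau^2).$$
This implies $|\hat\theta_n-L_n|\le Cn^{-1/3}\tau$. Therefore $|Q(\hat\theta_n)-Q(L_n)|\le Cn^{-2/3}\tau\le\tau^2$, as required. □

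PROOF OF PARTS (a) AND (b) OF THEOREM 1.2. The upper bounds follow from Lemma 3.2. In (a), use $x/C_0$ in place of $x$ when $x\ge C_0$, and enlarge $C$ to cover smaller $x$.

For the lower bound in (a), take $n'=0$ and $\ell=\lceil x/c_1\rceil$ in Lemma 3.1. By (3.1),
$$\Pr\{n|\hat\theta_n-U|>x\}\ge e^{-C_1\ell}-Cn^{-1/2}.$$
This is at least $e^{-Cx}$ for $1\le x\le c\log n$, if $c$ is small and $C$ is large.

For the lower bound in (b), take $n=n_j=2^{j^2}$, $n'=n_{j-1}$ and $\ell_j=\lfloor C_1^{-1}\log j\rfloor$. Since $\sum_jn_{j-1}/n_j<\infty$, Chebyshev's inequality shows that a.s. the condition on the first $n'$ observations holds for all large $j$. The conditional probabilities in Lemma 3.1 are then at least $1/j$. By Lévy's conditional Borel–Cantelli lemma, the events in that lemma occur infinitely often a.s. By (3.1), only finitely many of the events $R_{n_j}^c$ occur. So a.s.
$$n_j|\hat\theta_{n_j}-U_{n_j}|>c_1\ell_j\quad\text{infinitely often}.$$
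As $\log\log n_j\sim2\log j$, the claim follows. □

PROOF OF PART (c) OF THEOREM 1.2. Take expectations in (2.3), with $r=0$, $q=2$ and $|\theta|=\tau$. The additional hypothesis gives $B[\theta,\theta]=O(\tau^2)$. Since $B$ is symmetric, $\|B\|=O(1)$.

Let $U^{(1)}$ and $U^{(2)}$ be $U_{n,\tau}$ with $n\tau^2=10\log\log n$ and $n\tau^2=10\log n$, respectively. Denote the $L_p$ norm by $\|\cdot\|_p$. For both choices and every fixed $p\ge2$, Rosenthal's inequality gives
$$\|\hat A-A\|_p\le C_p(n^{-1}\log n)^{1/2},\qquad\|L_n\|_p\le C_pn^{-1/2}.$$
Hence $\|U^{(i)}-L_n\|_p\le C_pn^{-1}(\log n)^{1/2}$. By (3.5) and the moment bounds in Lemma 2.3, $\|\hat\theta_n-U^{(2)}\|_4\le Cn^{-1}\log n$. The same bound therefore holds for $U^{(1)}$. Now (3.5) for $U^{(1)}$ and the Cauchy–Schwarz inequality give
$$\|\hat\theta_n-U^{(1)}\|_2=O(n^{-1}\log\log n).$$

Keep $n\tau^2=10\log\log n$, and put
$$M_i=Dh_\tau(-X_i)-E\hat A,\qquad W_n=n^{-2}\sum_{i\ne j}A^{-1}M_i\phi(X_j).$$
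We have $E\|M_1\|=O(1)$ and $E\|M_1\|^2=O(\log n)$. In $U^{(1)}-L_n$, the diagonal terms and the term containing $B$ are thus $O(n^{-1})$ in $L_2$. The term $(E\hat A-A)L_n$ is $O(\tau n^{-1/2})$ in $L_2$. So
$$\|\hat\theta_n-L_n+W_n\|_2=O(n^{-1}\log\log n).$$

The statistic $W_n$ has Hoeffding components of order two only. It remains to show that $n^2E|W_n|^2\sim\kappa_2\log n$. Since $\phi$ is bounded,
$$n^2E|W_n|^2=E|A^{-1}Dh_\tau(-X_1)\phi(X_2)|^2+O(1).$$
For $|x|>\tau$, we have $Dh_\tau(x)=|x|^{-1}vv'$, where $v$ is a unit vector perpendicular to $x$. The disc $|X_1|\le\tau$, and the complement of any fixed neighborhood of zero, contribute $O(1)$. By polar coordinates and the continuity of $f$ at zero, the last expectation is asymptotic to
$$f(0)\log(1/\tau)\int_{|v|=1}|A^{-1}v|^2\,v'\Sigma v\,dv\sim\kappa_2\log n .\qquad\square$$

## 4. Proof of Proposition 1.3

All statements in this proof hold a.s. for large $n$. Since $d\ge3$, we have $\sum_i\Pr\{|X_i|<i^{-2/5}\}<\infty$. Hence $\min_{i\le n}|X_i|\ge n^{-2/5}$. So $F_n(\theta)=n^{-1}\sum_ih(\theta-X_i)$ is smooth on the ball $|\theta|\le n^{-9/20}$, and there
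$$\|D^jF_n\|\le C_jn^{-1}\sum_i|X_i|^{-j}.$$
Let $T_n$ be its Taylor polynomial at zero of degree $q\ge1$. On this ball, $|F_n-T_n|\le Cn^{-(q+1)/20}$.

Since $E|X|^{-2}<\infty$, the law of the iterated logarithm shows that $F_n(0)$ and $DF_n(0)-A$ are $o(n^{-9/20})$. On the ball, both $DF_n$ and $DT_n$ differ from $DF_n(0)$ by at most $C|\theta|n^{-1}\sum_i|X_i|^{-2}$. By the strong law, both are $A+O(n^{-9/20})$. Convexity then shows that $\hat\theta_n$ lies in the ball and $F_n(\hat\theta_n)=0$.

Consider the map $\theta\mapsto\theta-A^{-1}T_n(\theta)$. It sends the ball into itself, has Lipschitz constant $O(n^{-9/20})$, and moves $\hat\theta_n$ by $O(n^{-(q+1)/20})$. Let $U_n$ be its $q$-th iterate started at zero. Then
$$\hat\theta_n-U_n=O(n^{-(q+1)/20})\quad\text{a.s.}$$
The coefficients of $T_n$ are sample means. So $U_n$ is a polynomial in sample means whose degree is bounded in terms of $q$ alone. Choosing $q\ge20\gamma$ completes the proof. □

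## References

Alon, N., Kaufman, T., Krivelevich, M., Litsyn, S. and Ron, D. (2005). Testing Reed–Muller codes, *IEEE Trans. Inform. Theory*, **51**, 4032–4039.

Arcones, M. A. (1998). The Bahadur–Kiefer representation of the two dimensional spatial medians, *Ann. Inst. Statist. Math.*, **50**, 71–86.

Arcones, M. A. and Mason, D. M. (1997). A general approach to Bahadur–Kiefer representations for M-estimators, *Math. Methods Statist.*, **6**, 267–292.

Bahadur, R. R. (1966). A note on quantiles in large samples, *Ann. Math. Statist.*, **37**, 577–580.

Bentkus, V., Götze, F. and van Zwet, W. R. (1997). An Edgeworth expansion for symmetric statistics, *Ann. Statist.*, **25**, 851–896.

Chaudhuri, P. (1992). Multivariate location estimation using extension of R-estimates through U-statistics type approach, *Ann. Statist.*, **20**, 897–916.

Duttweiler, D. L. (1973). The mean-square error of Bahadur's order-statistic approximation, *Ann. Statist.*, **1**, 446–453.

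Efron, B. and Stein, C. (1981). The jackknife estimate of variance, *Ann. Statist.*, **9**, 586–596.

Gel'fand, I. M. and Shilov, G. E. (1964). *Generalized Functions*, Vol. 1, Academic Press, New York.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution, *Ann. Math. Statist.*, **19**, 293–325.

Houdré, C. (1997). The iterated jackknife estimate of variance, *Statist. Probab. Lett.*, **35**, 197–201.

Kiefer, J. (1967). On Bahadur's representation of sample quantiles, *Ann. Math. Statist.*, **38**, 1323–1342.

Koltchinskii, V. (1994). Bahadur–Kiefer approximation for spatial quantiles, *Probability in Banach Spaces, 9*, 401–415, Birkhäuser, Boston.

Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization, *Ann. Statist.*, **20**, 1514–1533.

O'Donnell, R. (2014). *Analysis of Boolean Functions*, Cambridge University Press, Cambridge.

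von Mises, R. (1947). On the asymptotic distribution of differentiable statistical functions, *Ann. Math. Statist.*, **18**, 309–348.
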